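# The exact threshold for support recovery in high-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a diffusion whose drift is an $s$-sparse combination of $p$ known functions, observed on $[0,T]$. For every Fisher information with bounded sparse condition number, we determine the smallest coefficient size that permits recovery of the support, including the leading constant. The threshold is the larger of two explicit quantities. One measures cancellation between coefficients, and the other is twice the sup-norm error of an oracle. Above the threshold, one estimator is sign consistent and asymptotically normal whenever $s\log p=o(T)$. Below it, every procedure fails. We also weaken the known conditions for the adaptive Lasso, and show that it cannot reach the threshold in general.

## 1 Introduction

Stochastic differential equations with many unknown coefficients serve as models of interacting systems in biology, neuroscience and finance. The zero pattern of the drift records which interactions are present, so it is often the main object of inference.

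We consider a $d$-dimensional process, observed continuously on $[0,T]$, that solves
$$dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j,\qquad \|\theta_0\|_0\le s. \tag{1.1}$$
The functions $\phi_j$ are known, and $d,p,s$ may grow with $T$. We ask how large the smallest non-zero modulus $\theta_0^{\min}$ must be for the signs of $\theta_0$ to be recoverable.

Estimation bounds for the Lasso in this model appear in [1, 5]. Selection consistency for a fixed number of parameters is proved in [6, 9]. For Ornstein–Uhlenbeck processes, [2] recovers the support under an incoherence condition, with an observation time cubic in the row sparsity. Our starting point is the work of Marushkevych, Pina and Podolskij [15], whose Theorem 2.5 gives sign consistency of the adaptive Lasso in (1.1). It requires a suitable pre-estimator and an irrepresentable condition. When the model constants are of order one, it also requires
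$$s^2\log p=o(T),\qquad \theta_0^{\min}\gg\sqrt{s\log p/T}. \tag{1.2}$$

More is known in Gaussian regression. For orthonormal designs the threshold is $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt T$ [4]; see [17] for independent Gaussian designs. For correlated designs, [19] gives necessary and sufficient conditions up to constants. The closest sharp result is that of Jin, Zhang and Zhang [12], who treat randomly located signals and Gram matrices with nearly sparse rows.

We replace (1.2) by
$$s\log p=o(T),\qquad \theta_0^{\min}\ge(1+\varepsilon)\,a^*(C_\infty)/\sqrt T,$$
where $a^*(C_\infty)\asymp\sqrt{\log p}$ is an explicit functional of the Fisher information (Theorem 2.1). Recovery is impossible with $1-\varepsilon$ in place of $1+\varepsilon$ (Theorem 2.3). The threshold is exact for each individual information matrix, and no decay of correlations is assumed. To our knowledge it is new even for Gaussian regression with fixed design, which is the case of constant $\phi_j$.

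Several tools are borrowed. The decomposition into small components of a correlation graph follows [12], and selection by pairwise tests goes back to Le Cam and Birgé [3]. Encoding a set by a small subset is the container idea of [13]. Processing data backwards in time to remove bias is due to [11]; see also the predictable debiasing of [7]. The lower bound uses the drift induced by conditioning, in the spirit of [8].

Section 2 contains the main theorems. Section 3 treats the adaptive Lasso, and Section 4 computes the threshold for Ornstein–Uhlenbeck processes. Auxiliary results are proved in Section 5.

### 1.1 Notation

Coordinates carry upper indices, $\star$ denotes transposition, $M^{VV'}$ is a submatrix, and $\|v\|_M^2=v^\star Mv$. We identify $\mathbb R^V$ with the vectors supported in $V$, and $v_V$ is the restriction of $v$ to $V$. We write $\mathcal S=\operatorname{supp}\theta_0$, and $\theta=_s\theta'$ means that all signs agree. Put
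$$\psi(n)=\sqrt{2\log(n\vee1)},\qquad \Lambda=\psi(p).$$
Limits are taken as $T\to\infty$, with $p\to\infty$ and $1\le s\le p$. The letter $c$ denotes constants that depend only on the fixed numbers $\varrho_0$ and $\varepsilon$ below.

### 1.2 Model and assumptions

Let $\Phi=(\phi_1,\dots,\phi_p)$. For an interval $J\subset[0,T]$ define
$$L_J(\theta)=\frac1{|J|}\int_Jb_\theta(X_t)^\star dX_t+\frac1{2|J|}\int_J\|b_\theta(X_t)\|_2^2\,dt,$$
$$C_J=\frac1{|J|}\int_J\Phi(X_t)^\star\Phi(X_t)\,dt,\qquad \epsilon_J=\frac1{|J|}\int_J\Phi(X_t)^\star dW_t .$$
Then $\nabla L_J(\theta)=C_J(\theta-\theta_0)+\epsilon_J$. For $J=[0,T]$ we write $L_T,C_T,\epsilon_T$. Let $C_\infty$ be a deterministic positive semidefinite matrix; for a stationary process it is $\mathbb E\,C_T$.

**Assumption $(\mathcal A)$.** The $\phi_j$ are continuous, $b_{\theta_0}$ is globally Lipschitz, and $X_0$ is independent of $W$. We use the filtration $(\mathcal F_t)$ generated by $X_0$ and $W$.

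**Assumption $(\mathcal E)$.** There are $\tau>0$, a fixed $\varrho_0\ge1$ and $q$ with $q/s\to\infty$ such that
$$\tau\|v\|_2^2\le\|v\|_{C_\infty}^2\le\varrho_0\tau\|v\|_2^2\qquad\text{whenever }\|v\|_0\le q .$$

**Assumption $(\mathcal C_0)$.** For all intervals $J\subset[0,T]$, unit vectors $v$ and $0<x\le\tau$,
$$\mathbb P\big(|v^\star(C_J-C_\infty)v|>x\big)\le2\exp\big(-|J|x^2/(4\mathcal K)\big).$$

**Assumption $(\mathcal G)$.** $\mathcal Ks\log p/(\tau^2T)\to0$.

**Remark 1.1.** Assumption $(\mathcal C)$ of [15] reads $\mathbb E\exp(\mu v^\star(C_T-C_\infty)v)\le\exp(\mathcal K\mu^2/T)$ for all real $\mu$ and unit $v$. If the process is stationary and this holds for all horizons up to $T$, then $(\mathcal C_0)$ follows from Chernoff's bound. The restriction $x\le\tau$ also admits sub-exponential tails. Assumption $(\mathcal E)$ allows $p\gg d$ and a singular $C_\infty$.

## 2 Main results

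**Definition.** Let $G$ be a symmetric matrix that is positive definite on $s$-sparse vectors. For $j\in V\subset\{1,\dots,p\}$ put
$$u_j=\min\{\|v\|_G:\ \|v\|_0\le s,\ v^j\ne0,\ |v^i|\ge1\text{ for all }i\in\operatorname{supp}v\},$$
$$w_j(V)=\min\{\|v\|_G:\ v\in\mathbb R^V,\ v^j=1\}=\big(((G^{VV})^{-1})^{jj}\big)^{-1/2}.$$
Define the counting functions
$$N_1(g)=\#\{j:u_j\le g\},\qquad N_2(g)=\max_{|V|\le s}\#\{j\in V:w_j(V)\le g\}.$$
The *recovery threshold* of $G$ is
$$a^*(G)=\max_{g>0}\ \frac1g\max\Big\{\psi(N_1(g))+\psi(N_1(g)\wedge s),\ \ 2\psi(N_2(g))\Big\}. \tag{2.1}$$

The number $u_j$ is the length of the least visible group of coefficients that contains $j$. The first term in (2.1) is the cost of finding such groups. Up to $o(\Lambda/\sqrt\tau)$, the second term is twice the largest expected sup-norm of a $\mathcal N(0,(G^{VV})^{-1})$ vector with $|V|\le s$. Under $(\mathcal E)$,
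$$\Lambda/\sqrt{\varrho_0\tau}\le a^*(C_\infty)\le2\Lambda/\sqrt\tau .$$

**Theorem 2.1.** *Assume $(\mathcal A)$, $(\mathcal E)$, $(\mathcal C_0)$ and $(\mathcal G)$, and fix $\varepsilon\in(0,1)$. If*
$$\sqrt T\,\theta_0^{\min}\ge(1+\varepsilon)\,a^*(C_\infty),$$
*then the estimator $\widehat\theta$ constructed below satisfies $\mathbb P(\widehat\theta=_s\theta_0)\to1$. It uses $s$, $\varepsilon$ and the constants in the assumptions, but not $C_\infty$.*

**Construction.** Rescaling $\Phi$ and $\theta$, we assume $\tau=2$ in all proofs of this section and in Section 5. Choose $\gamma\to0$ with
$$\delta_T:=\sqrt{\mathcal Ks\log p/(\gamma T)}=o(\sqrt\gamma),$$
and decrease $q$ so that $q\le s/\gamma$. Put $\varrho=3\varrho_0$. Call a symmetric matrix $G$ *regular* if $\|v\|_2^2\le\|v\|_G^2\le\varrho\|v\|_2^2$ for $\|v\|_0\le q$.

Let $I=[0,\gamma T]$, $J_0=[\gamma T,(1-\gamma)T]$ and $G=C_I$. If $G$ is not regular, set $\widehat\theta=0$. Otherwise let $H_V$ be $(G^{VV})^{-1}$, padded with zeros.

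For $1\le h\le2s$, cut $[(1-\gamma)T,T]$ into $n_h=\lceil\log_2(4s/h)\rceil$ consecutive equal intervals $J_1,\dots,J_{n_h}$. For $|U|\le2s$, define $\beta_{U,h}$ by starting from $0$ and applying
$$\beta\mapsto\beta-H_U\nabla L_J(\beta)\qquad\text{for }J=I,\ J_{n_h},\dots,J_1,\ J_0,\text{ in this order.}$$

For distinct sets $S,S'$ of size at most $s$ we always write
$$U=S\cup S',\qquad D=S\triangle S',\qquad h=|D|.$$
Proposition 5.4 provides a constant $c_*>0$ and a catalogue $\mathfrak C(S,h)$, computed from $G$. Its elements are lists $\mathcal L$ of index sets. Let $\mathcal T(S,S')$ be the set of $e\in\mathbb R^D$ such that
$$|\langle x,e\rangle|\le\|x\|_{H_U}\big(\psi(|\mathcal L|)+c_*\Lambda\sqrt h\big) \tag{2.2}$$
for all $\mathcal L\in\mathfrak C(S,h)$, all $A\in\mathcal L$ with $A\subset D$, and all $x\in\mathbb R^A$.

We say that $S$ *withstands* $S'$ if $\sqrt T(\beta_{U,h})_D-\vartheta\in\mathcal T(S,S')$ for some $\vartheta\in\mathbb R^{S\setminus S'}$ with $|\vartheta^j|\ge(1+\varepsilon/2)a^*(G)$ on $S\setminus S'$. If exactly one set $\widehat S$ withstands all others, put $\widehat\theta=\beta_{\widehat S,1}$. Otherwise put $\widehat\theta=0$.

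*Proof of Theorem 2.1.* By (5.3), with probability tending to one, $G$ is regular and $\|v\|_G=(1+o(1))\|v\|_{C_\infty}$ uniformly over $q$-sparse $v$. Hence $a^*(G)=(1+o(1))a^*(C_\infty)$. Proposition 5.5, with $\vartheta=\sqrt T(\theta_0)_D$, then shows that $\mathcal S$ withstands every $S'$.

Two sets cannot withstand each other. Otherwise the difference $v=\vartheta-\vartheta'$ has all its coordinates in $D$ of modulus at least $(1+\varepsilon/2)a^*(G)$. It also equals $e'-e$ with $e\in\mathcal T(S,S')$ and $e'\in\mathcal T(S',S)$, so (2.2) contradicts (5.5). Thus $\mathbb P(\widehat S=\mathcal S)\to1$.

It remains to check the signs. Lemma 5.1 with $S'=\mathcal S\setminus\{j\}$ gives
$$\sqrt T\,\|\widehat\theta-\theta_0+H_{\mathcal S}\epsilon_{J_0}\|_\infty=o_{\mathbb P}(\Lambda).$$
If $w_j(\mathcal S)$ is the $k$-th smallest of these numbers, then $a^*(G)w_j(\mathcal S)\ge\max\{2\psi(k),\Lambda/\sqrt\varrho\}$. On the event (5.3), the bracket of $\sqrt T(H_{\mathcal S}\epsilon_{J_0})^j$ is at most $(1+o(1))w_j(\mathcal S)^{-2}$. By (5.2), its modulus exceeds $3a^*(G)/4$ on that event with probability at most $2k^{-2}e^{-\Lambda^2/(40\varrho)}$. The sum over $k$ tends to zero. ∎

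Asymptotic normality needs no further condition.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $\alpha\in\mathbb R^{\mathcal S}$ be deterministic unit vectors and $\mathfrak s_T^2=\alpha^\star(C_\infty^{\mathcal{SS}})^{-1}\alpha$. Then*
$$\sqrt T\,\mathfrak s_T^{-1}\alpha^\star(\widehat\theta-\theta_0)=-\sqrt T\,\mathfrak s_T^{-1}\alpha^\star(C_\infty^{\mathcal{SS}})^{-1}\epsilon_{T,\mathcal S}+o_{\mathbb P}(1)\ \to_D\ \mathcal N(0,1). \tag{2.3}$$

*Proof.* We have $\mathfrak s_T\asymp1$. By Theorem 2.1 and Lemma 5.1,
$$\alpha^\star(\widehat\theta-\theta_0)=-\langle H_{\mathcal S}\alpha,\epsilon_{J_0}\rangle+o_{\mathbb P}(T^{-1/2}).$$
Let $y=(C_\infty^{\mathcal{SS}})^{-1}\alpha$. By (5.3), the stochastic integrals $\langle H_{\mathcal S}\alpha-y,\epsilon_{J_0}\rangle$ and $\langle y,\epsilon_{J_0}-\epsilon_T\rangle$ have brackets $o_{\mathbb P}(1/T)$ and $O_{\mathbb P}(\gamma/T)$. This proves the equality. The bracket of $\sqrt T\mathfrak s_T^{-1}\langle y,\epsilon_T\rangle$ tends to one in probability, so the martingale central limit theorem applies. ∎

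For the converse, note that the Fisher information varies with $\theta$. We therefore work on the small set
$$\mathbb B=\big\{\theta:\ \|\theta\|_0\le s,\ \|\theta\|_2^2\le c_0\,s\log p/(\tau T)\big\},$$
where $c_0$ is a large constant depending only on $\varrho_0$. Let $\mu_\theta$ be the law of $X_0$ under $\theta$.

**Theorem 2.3.** *Let $C_\infty$ satisfy $(\mathcal E)$, and let $(\mathcal A)$ hold for all $\theta\in\mathbb B$. Suppose that, uniformly over $\theta,\theta'\in\mathbb B$,*
$$\max_{|V|\le2s}\|(C_T-C_\infty)^{VV}\|_{\rm op}=o_{\mathbb P_\theta}(\tau),\qquad \mathrm{KL}(\mu_\theta\,\|\,\mu_{\theta'})\le o(\tau T)\,\|\theta-\theta'\|_2^2 . \tag{2.4}$$
*Then, for every $\varepsilon\in(0,1)$,*
$$\sup_{\widetilde S}\ \inf\Big\{\mathbb P_\theta(\widetilde S=\operatorname{supp}\theta):\ \theta\in\mathbb B,\ \sqrt T\,\theta^{\min}\ge(1-\varepsilon)a^*(C_\infty)\Big\}\to0,$$
*where the supremum runs over all estimators of the support.*

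*Proof.* Write $a^*=a^*(C_\infty)$ and $a=(1-\varepsilon)a^*/\sqrt T$. Take the parameters $\theta_B=\bar\theta+a\sum_{j\in B}v_j$ of Lemma 5.7, with $B$ uniform among the $m$-subsets of $\{1,\dots,N\}$. By that lemma, it suffices to show that $B$ is guessed correctly with vanishing probability.

Fix $B$ and put $\lambda_0=(1-\varepsilon)\bar ga^*\asymp\Lambda$. Let $M_T^i=\pm\sqrt T\langle v_i,\epsilon_T\rangle/\bar g$, with the plus sign exactly when $i\in B$. By (2.4), the brackets of these martingales equal $\mathbf 1_{\{i=j\}}+o_{\mathbb P}(1)$, uniformly in $i,j$.

For $i\in B$ and $j\notin B$, let $\theta'$ be the parameter obtained by exchanging $i$ and $j$. Girsanov's theorem gives
$$\log\frac{d\mathbb P_{\theta'}}{d\mathbb P_{\theta_B}}=\lambda_0(M_T^i+M_T^j)-\lambda_0^2(1+o_{\mathbb P}(1))+\log\frac{d\mu_{\theta'}}{d\mu_{\theta_B}}(X_0).$$
The negative part of the last term has mean at most $\mathrm{KL}+1=o(\Lambda^2)$. By Markov's inequality, with probability tending to one, that term is at least $-o(\Lambda^2)$ for half of the pairs. These pairs form an $\mathcal F_0$-measurable set. By Lemma 5.6 and (5.8), the largest log-likelihood ratio is therefore at least
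$$\lambda_0(\bar ga^*-\lambda_0)-o_{\mathbb P}(\Lambda^2),$$
which tends to infinity in probability, uniformly in $B$.

Hence the posterior mass $\Pi$ of the true $B$ tends to zero in probability. For any $\eta>0$, a guess is correct with probability at most $\eta+\mathbb P(\Pi>\eta)$. ∎

**Remark 2.4.** Under $(\mathcal E)$, condition $(\mathcal B_3)$ of [15] forces $\mathcal Ks^2\log p=o(\tau^2T)$ and $\tau T(\theta_0^{\min})^2\gg s\log p$. Theorem 2.1 removes a factor $s$ from each requirement and needs neither a pre-estimator nor irrepresentability. With constants of order one, asymptotic normality in [15, Theorem 2.6] requires $s^4\log^2s=o(T)$, whereas Theorem 2.2 requires $s\log p=o(T)$.

There is a price. Assumption $(\mathcal E)$ concerns all sparse submatrices rather than the active block, and concentration is used on subintervals. Moreover, $\widehat\theta$ searches over all supports. We do not know whether (2.1) is attainable in polynomial time.

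## 3 The adaptive Lasso

This section shows how much can be gained without changing the estimator of [15], namely
$$\widehat\theta_{\rm AL}\in\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\Big\{L_T(\theta)+\lambda\sum_j|\theta^j|/|\widetilde\theta^j|\Big\}.$$
Here $s=|\mathcal S|$, Assumption $(\mathcal E)$ is dropped, and $\tau>0$ is the smallest eigenvalue of $C_\infty^{\mathcal{SS}}$. Put
$$Q=(C_\infty^{\mathcal{SS}})^{-1},\qquad \mathfrak M=\max_jC_\infty^{jj},\qquad \Gamma=1+\max_{j\notin\mathcal S}\|C_\infty^{j\mathcal S}\|_2/\tau .$$
The conditions of [15] on the pre-estimator involve a deterministic vector $\eta_0$.

**Assumption $(\mathcal B_1)$.** $r_T\|\widetilde\theta-\eta_0\|_\infty=O_{\mathbb P}(1)$, $\max_{j\notin\mathcal S}|\eta_0^j|\le\mathcal M_2$, and $\sum_{j\in\mathcal S}(|\eta_0^j|^{-1}+\mathcal M_2|\eta_0^j|^{-2})^2\le\mathcal M_1^2=o(r_T^2)$.

**Assumption $(\mathcal B_2)$.** With $y=(\operatorname{sign}(\theta_0^j)/|\eta_0^j|)_{j\in\mathcal S}$, we have $|\eta_0^j|\,|C_\infty^{j\mathcal S}Qy|\le\kappa_0$ for all $j\notin\mathcal S$ and a fixed $\kappa_0<1$.

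**Theorem 3.1.** *Assume $(\mathcal A)$, $(\mathcal B_1)$, $(\mathcal B_2)$, and $(\mathcal C_0)$ for $J=[0,T]$ only. Suppose that $\bar\delta:=\sqrt{\mathcal K(s+\log p)/(\tau^2T)}\to0$ and*
$$\sqrt{\frac{\log 2s}{\tau T}}+\frac{\sqrt{\mathcal K}\,s}{\tau^{3/2}T}+\frac{\lambda\mathcal M_1}\tau=o(\theta_0^{\min}), \tag{3.1}$$
$$\frac{\mathcal M_2+r_T^{-1}}\lambda\Big(\sqrt{\frac{\mathfrak M\log p}T}+\Gamma\bar\delta\sqrt{\frac{\tau s}T}\Big)+\Gamma\mathcal M_1\big(\mathcal M_2\bar\delta+r_T^{-1}\big)\to0. \tag{3.2}$$
*Then $\mathbb P(\widehat\theta_{\rm AL}=_s\theta_0)\to1$.*

For bounded $\Gamma$ and $\mathcal M_2$, these conditions follow from $(\mathcal B_1)$ and $(\mathcal B_3)$ of [15]. The requirement $\mathcal Ks^2\log p=o(\tau^2T)$ has become $\mathcal K(s+\log p)=o(\tau^2T)$.

*Proof.* Let $\Delta=C_T-C_\infty$ and $Q_T=(C_T^{\mathcal{SS}})^{-1}$. By (5.1), $\|\Delta^{\mathcal{SS}}\|_{\rm op}=O_{\mathbb P}(\sqrt{\mathcal Ks/T})$. The blocks of $\Delta$ on $\mathcal S\cup\{j\}$ have norm $O_{\mathbb P}(\tau\bar\delta)$, uniformly in $j$. By (5.2),
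$$\|Q\epsilon_{T,\mathcal S}\|_\infty=O_{\mathbb P}\big(\sqrt{\log(2s)/(\tau T)}\big),\qquad\|Q\epsilon_{T,\mathcal S}\|_2=O_{\mathbb P}\big(\sqrt{s/(\tau T)}\big).$$
Since $Q_T=Q-Q\Delta^{\mathcal{SS}}Q_T$, the second bound also holds for $Q_T$, and $\|(Q_T-Q)\epsilon_{T,\mathcal S}\|_2=O_{\mathbb P}(\sqrt{\mathcal K}s/(\tau^{3/2}T))$.

Define $\widetilde y$ like $y$, with $\widetilde\theta$ in place of $\eta_0$. Assumption $(\mathcal B_1)$ gives $\max_{j\in\mathcal S}|\widetilde\theta^j/\eta_0^j-1|=o_{\mathbb P}(1)$, and hence
$$\|\widetilde y\|_2=O_{\mathbb P}(\mathcal M_1),\qquad\max_{j\notin\mathcal S}\big\||\widetilde\theta^j|\widetilde y-|\eta_0^j|y\big\|_2=O_{\mathbb P}(\mathcal M_1/r_T).$$
By (3.1), the vector $\check\theta=\theta_0-Q_T(\epsilon_{T,\mathcal S}+\lambda\widetilde y)\in\mathbb R^{\mathcal S}$ has the correct signs with probability tending to one. It then satisfies the optimality conditions on $\mathcal S$.

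For $j\notin\mathcal S$ put $z_j=e_j-QC_\infty^{\mathcal Sj}$, so that $\|z_j\|_2\le\Gamma$. Then
$$\partial_jL_T(\check\theta)=\langle z_j,\epsilon_T\rangle-\lambda C_\infty^{j\mathcal S}Q\widetilde y+z_j^\star\Delta(\check\theta-\theta_0).$$
With probability tending to one, the first term has bracket at most $8\mathfrak M/T$ for every $j$. Thus $(\mathcal B_2)$ and (3.2) give
$$\max_{j\notin\mathcal S}|\widetilde\theta^j|\,|\partial_jL_T(\check\theta)|/\lambda\le\kappa_0+o_{\mathbb P}(1).$$
The optimality conditions off $\mathcal S$ hold strictly and $C_T^{\mathcal{SS}}$ is invertible, so $\check\theta$ is the unique minimiser. ∎

The term $\sqrt{\mathcal K}s/T$ in (3.1) has no counterpart in fixed-design regression. It reflects a bias of the type found in [16, 18], and it cannot be removed.

**Proposition 3.2.** *Let $\mathcal Ks/T\to0$, $\mathcal Ks^2/T\to\infty$ and $0<\vartheta\le\sqrt{\mathcal K}s/(10T)$. There is a stationary model satisfying $(\mathcal A)$, and $(\mathcal C)$ at all horizons, with $C_\infty=\mathrm{Id}$ and $\theta_0^{\min}=\vartheta$, such that*
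$$\mathbb P(\widehat\theta_{\rm AL}=_s\theta_0\text{ for some }\lambda>0)\to0$$
*for every pre-estimator with $\|\widetilde\theta-\theta_0\|_\infty=O_{\mathbb P}(1)$.*

*Proof.* The hypotheses imply $s\to\infty$. Put $n=s-1$, $d=p-1$ and $\nu=144/(\mathcal Kn)$, so that $\nu T\to\infty$. Let $f=\sin/(\mathbb E\sin^2Z)^{1/2}$ with $Z\sim\mathcal N(0,1)$, and take
$$\phi_1(x)=n^{-1/2}\sum_{i\le n}f(\sqrt{2\nu}\,x^i)e_i,\qquad\phi_{j+1}=e_j\quad(j\le d).$$
Let $\theta_0^1=-\vartheta$ and $\theta_0^2=\dots=\theta_0^s=s(1+\vartheta)$, and choose $\phi_0$ so that $b_{\theta_0}(x)=\nu x$. Then $Y=\sqrt{2\nu}X$ has independent coordinates with covariance $e^{-\nu|t-t'|}$, and $C_\infty=\mathrm{Id}$.

For unit $v$, the function $\|\Phi v\|_2^2$ is $12/\sqrt n$-Lipschitz in $Y_t$. The covariance operator of $Y$ on $L^2$ has norm at most $2/\nu$. Gaussian concentration gives $(\mathcal C)$ with constant $144/(\nu n)=\mathcal K$.

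Let $z=(C_T^{1j})_{2\le j\le s}$, $\epsilon'=(\epsilon_T^j)_{2\le j\le s}$ and $\omega=(|\widetilde\theta^j|^{-1})_{2\le j\le s}$. If the signs are correct, eliminating coordinates $2,\dots,s$ from the optimality conditions gives
$$(C_T^{11}-\|z\|_2^2)(\widehat\theta_{\rm AL}^1+\vartheta)=\langle z,\epsilon'\rangle-\epsilon_T^1+\lambda\big(|\widetilde\theta^1|^{-1}+\langle z,\omega\rangle\big).$$
Here $C_T^{11}\to1$ in probability, $\mathbb E\|z\|_2^2=O(1/(\nu T))$ and $|\widetilde\theta^1|\,\|\omega\|_2=o_{\mathbb P}(1)$. So the term in $\lambda$ is non-negative with probability tending to one.

Gaussian integration by parts gives $\mathbb E[f(Y_t^i)W_T^i]=(2/(\nu\sinh1))^{1/2}(1-e^{-\nu t})$. Therefore
$$\mathbb E\langle z,\epsilon'\rangle\sim\frac{\sqrt{2/\sinh1}}{12}\cdot\frac{\sqrt{\mathcal K}\,s}T,$$
and the numerical factor exceeds $0.108$. By independence of the coordinates, $\langle z,\epsilon'\rangle$ has variance $O(1/T)$, as does $\epsilon_T^1$. These fluctuations are negligible because $\mathcal Ks^2/T\to\infty$. Hence $\widehat\theta_{\rm AL}^1>0$, which is the wrong sign. ∎

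For $\mathcal K=1$ and $\sqrt{T\log p}\ll s\ll T/\log p$, the adaptive Lasso thus fails at signals far above the threshold, where Theorem 2.1 applies.

## 4 Concentration inequalities and an example

Let $b_\theta(x)=(A_0+\theta)x$, where $A_0$ is known and $\theta$ is an $s$-sparse $d\times d$ matrix, so that $p=d^2$. Let $X$ be stationary. Suppose that $A=A_0+\theta$ satisfies $\langle Ax,x\rangle\ge M\|x\|_2^2$ and $\|A\|_{\rm op}\le M'$ for fixed $M,M'>0$. The stationary covariance $\Sigma_\theta$ has spectrum in $[1/(2M'),1/(2M)]$, and the Fisher information is $\mathrm{Id}\otimes\Sigma_\theta$. So $(\mathcal E)$ holds.

**Proposition 4.1.** *Assumption $(\mathcal C_0)$ holds with $\mathcal K=M^{-3}$. If $A_0$ satisfies the above bounds and $s\log d=o(T)$, then (2.4) holds with $C_\infty=\mathrm{Id}\otimes\Sigma_0$.*

*Proof.* For unit $v$ we have $v^\star C_Jv=\sum_kl_kZ_k^2$, with independent standard normal $Z_k$, $l_k\ge0$ and $\|l\|_1\le1/(2M)$. Since $\|\mathrm{Cov}(X_t,X_{t'})\|_{\rm op}\le e^{-M|t-t'|}/(2M)$, we also have $\|l\|_\infty\le1/(M^2|J|)$. By [14, Lemma 1], the deviation from the mean exceeds $2\|l\|_2\sqrt y+2\|l\|_\infty y$ with probability at most $2e^{-y}$. For $y=M^3|J|x^2/4$ and $x\le1/(2M)$, this level is below $x$.

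On $\mathbb B$ we have $\|\theta\|_F\to0$, and the Lyapunov equation gives $\|\Sigma_\theta-\Sigma_{\theta'}\|_F=O(\|\theta-\theta'\|_F)$. Together with (5.1), this proves the first part of (2.4). The second part holds because the Gaussian divergence is $O(\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2)$. ∎

**Example 4.2.** Consider the nearest-neighbour chain $A_0=\Sigma_0^{-1}/2$ with $\Sigma_0^{ij}=r^{|i-j|}$, where $r\in[0,1)$ is fixed and $s\ge3$.

We claim that $u_j^2=\min\{1,2-2r\}$. These values are attained by one coordinate and by two adjacent coordinates. If the extreme points of a support within one row are not adjacent, conditioning the Gaussian Markov chain with covariance $\Sigma_0$ on the sites between them leaves variance at least $2(1-r^2)\ge2-2r$. This proves the claim.

Also $w_j(V)^2\ge(1-r^2)/(1+r^2)$, with equality when $V$ contains both neighbours of $j$. The exact threshold on $\mathbb B$ is therefore
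$$\frac1{\sqrt T}\max\left\{\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\min\{1,\sqrt{2-2r}\}},\ \ 2\sqrt{\frac{1+r^2}{1-r^2}}\sqrt{2\log s}\right\}.$$
For $r=1/2$, correlation costs nothing as long as $s\le p^{0.39}$, although the smallest eigenvalue tends to $1/3$.

## 5 Auxiliary results and proofs

### 5.1 Control of the information matrix and the martingale terms

Assumption $(\mathcal C_0)$ and a $1/4$-net give, for $0<x\le\tau$,
$$\mathbb P\big(\|(C_J-C_\infty)^{VV}\|_{\rm op}>x\big)\le2\cdot9^{|V|}\exp\big(-|J|x^2/(16\mathcal K)\big). \tag{5.1}$$
Every continuous local martingale with $M_0=0$ satisfies
$$\mathbb P\big(|M_T|>\sigma y,\ \langle M\rangle_T\le\sigma^2\big)\le2e^{-y^2/2}. \tag{5.2}$$
When the integrand depends on $G$, we apply (5.2) conditionally on $\mathcal F_{\gamma T}$. For Euclidean norms in dimension $k$ we combine it with a $1/2$-net of size $5^k$.

Since $\mathcal Kq\log p/(\gamma T)\to0$, a union bound in (5.1) shows that, with probability tending to one,
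$$\max_{|V|\le q}\|(C_J-C_\infty)^{VV}\|_{\rm op}=o(1)\qquad\text{for }J=I,\ J_0,\ [(1-\gamma)T,T]. \tag{5.3}$$

**Lemma 5.1.** *Assume $(\mathcal A)$, $(\mathcal E)$, $(\mathcal C_0)$ and $(\mathcal G)$, and put $\mathcal R_{U,h}=\beta_{U,h}-\theta_0+H_U\epsilon_{J_0}$. With $S=\mathcal S$,*
$$\max_{S'}\ \sqrt{T/h}\ \|(\mathcal R_{U,h})_D\|_2=o_{\mathbb P}(\Lambda).$$
*Moreover, $\langle\alpha,\mathcal R_{\mathcal S,1}\rangle=o_{\mathbb P}(T^{-1/2})$ for deterministic unit vectors $\alpha\in\mathbb R^{\mathcal S}$.*

*Proof.* Write $n=n_h$ and $E_k=H_U(G-C_{J_k})^{UU}$. Since $\mathcal S\subset U$, the first update leaves the error $-H_U\epsilon_I$. Each later update maps an error $e$ to $E_ke-H_U\epsilon_{J_k}$. Hence
$$\mathcal R_{U,h}=-\sum_{k=1}^nE_0\cdots E_{k-1}H_U\epsilon_{J_k}-E_0\cdots E_nH_U\epsilon_I. \tag{5.4}$$

For given $h$ there are at most $p^h$ sets $S'$. By (5.1), with probability tending to one,
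$$\|(C_J-C_\infty)^{UU}\|_{\rm op}\le c\sqrt{\mathcal K(s+h\log p)/|J|}$$
for all $S'$ and all $J\in\{I,J_0,\dots,J_n\}$. Because $n(s+h\log p)\le cs\log p$, these levels tend to zero, and
$$\|E_0\|_{\rm op}\le c\delta_T/\sqrt n,\qquad\|E_k\|_{\rm op}\le1/2\quad(k\ge1).$$

The coefficient of $\epsilon_{J_k}$ in (5.4) is known at the start of $J_k$. The sum is therefore a stochastic integral, and its bracket in any unit direction is at most
$$\sum_{k\ge1}\frac{c\delta_T^2}n\,4^{1-k}\frac n{\gamma T}\le\frac{c\delta_T^2}{\gamma T}=o(1/T).$$
Inequality (5.2), with a union bound over $S'$ and a net in $\mathbb R^D$, bounds its restriction to $D$ by $o(\Lambda\sqrt{h/T})$. In a single direction it is $o_{\mathbb P}(T^{-1/2})$.

For the last term of (5.4), $\|E_0\cdots E_n\|_{\rm op}\le c\delta_Th/s$. By (5.2) and (5.3), $\|\epsilon_{I,U}\|_2\le c\Lambda\sqrt{s/(\gamma T)}$ for all $|U|\le2s$ with probability tending to one, and $\|\epsilon_{I,\mathcal S}\|_2=O_{\mathbb P}(\sqrt{s/(\gamma T)})$. Both claims follow from $\delta_T=o(\sqrt\gamma)$. ∎

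### 5.2 Separation of two supports

In this subsection $G$ is any regular matrix and $T$ is large. For $|V|\le q$, the matrix $H_V$ has spectrum in $[1/\varrho,1]$ on $\mathbb R^V$. Also $u_j,w_j(V)\in[1,\sqrt\varrho]$ and $a^*(G)\ge\Lambda/\sqrt\varrho$.

**Lemma 5.2.** *Let $z$ be a matrix with at most $q/2$ non-zero rows and $\|z\|_F\le1$. If $\varrho^2/t^2\le q/2-1$, then at most $\varrho^2/t^2$ rows of $Gz$ have norm at least $t$.*

*Proof.* Any $\lfloor\varrho^2/t^2\rfloor+1\le q/2$ rows of $Gz$ have joint Frobenius norm at most $\varrho$. ∎

In this subsection all applications involve $O(s)$ rows and $t^{-2}=O(s)$, so the size conditions hold.

The next lemma says that, although there are about $p^h$ ways to add $h$ variables to a model, they have only $e^{O(h)}$ essentially different effects on a given contrast.

**Lemma 5.3.** *Fix $\eta\in(0,1)$. Let $1\le h\le2s$, and let $x$ be a matrix with rows supported in $V_0$ and $\|x\|_F\le1$. There is a collection of at most $e^{c_\eta h}$ sets with the following property. For each $U\supset V_0$ with $|U|\le2s$ and $|U\setminus V_0|\le h$, some member $V$ satisfies*
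$$V_0\subset V\subset U,\qquad\|H_Ux-H_Vx\|_F\le\eta .$$

*Proof.* Given $V_i$, put $r_i=x-GH_{V_i}x$. The rows of $r_i$ in $V_i$ vanish. Let $Y_i$ index the rows of norm at least $\eta/(2\sqrt h)$. This set depends only on $V_i$, and $|Y_i|\le4\varrho^2h/\eta^2$ by Lemma 5.2. Stop if $\|(r_i)_{Y_i\cap U}\|_F\le\eta/2$. Otherwise put $V_{i+1}=V_i\cup(Y_i\cap U)$.

For $V_i\subset V\subset U$ we have
$$(H_V-H_{V_i})x=H_Vr_i,\qquad\operatorname{tr}x^\star(H_V-H_{V_i})x=\operatorname{tr}r_i^\star H_Vr_i .$$
When the procedure stops, $\|(r_i)_U\|_F\le\eta$, so the first identity gives the approximation. By the second, each step increases $\operatorname{tr}x^\star H_{V_i}x\le1$ by at least $\eta^2/(4\varrho)$. There are thus at most $4\varrho/\eta^2$ steps, each with at most $2^{4\varrho^2h/\eta^2}$ outcomes. ∎

**Proposition 5.4.** *There are $c_*=c_*(\varrho,\varepsilon)>0$ and catalogues $\mathfrak C(S,h)$, each consisting of at most $ch$ lists of at most $(cp)^h$ sets, with the following property.*

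*Let $S\ne S'$ have size at most $s$, and let $v\in\mathbb R^D$ satisfy $\min_{j\in D}|v^j|\ge b:=(1+\varepsilon/2)a^*(G)$. Then there are $\mathcal L\in\mathfrak C(S,h)$, $\mathcal L'\in\mathfrak C(S',h)$, a set $A\in\mathcal L\cap\mathcal L'$ with $A\subset D$, and a non-zero $x\in\mathbb R^A$ such that*
$$\frac{\langle x,v\rangle}{\|x\|_{H_U}}\ge\psi(|\mathcal L|)+\psi(|\mathcal L'|)+3c_*\Lambda\sqrt h. \tag{5.5}$$

*Proof.* Write $H=H_U$ and $a^*=a^*(G)$. Fix constants by
$$(1+\xi)^5=1+\frac\varepsilon2,\qquad\zeta=\frac{\xi^2}{4\varrho},\qquad\delta=\frac1{320\varrho},\qquad k_0=\lceil3/\delta\rceil .$$
Choose $\kappa>0$ so small that $1+\varrho^2\kappa^2\le(1+\xi)^2(1-2k_0^2\kappa^2)$, and put $t^2=\delta\kappa^2/(40k_0)$.

*Step 1: sets generated by a small subset.* For $F\subset D$ let
$$F^+=F\cup\{j\in D:\|H^{jF}\|_2\ge t\},$$
and let $\overline F$ be the result of $k_0$ such extensions. Let $\mathcal L_0(S,h)$ list all sets $\overline F$ that arise from some $S'$ with $|D|=h$ and some $F\subset D$ with $|F|\le5\delta h$.

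Fix $S,h,F$, and apply Lemma 5.3 with $V_0=S\cup F$ and the matrix $x=h^{-1/2}(e_i)_{i\in F}$. Each $j\in F^+\setminus F$ indexes a row of $H_Ux$ of norm at least $t/\sqrt h$. With at most $4\eta^2h/t^2$ exceptions, it therefore indexes a row of $H_Vx$ of norm at least $t/(2\sqrt h)$. There are at most $4h/t^2$ rows of the latter kind. As $S'$ varies, $F^+$ thus takes at most
$$e^{c_\eta h}\,2^{4h/t^2}(p+1)^{4\eta^2h/t^2}$$
values. Since $\eta$ is arbitrary, this number is $p^{o(h)}$, uniformly in $G,S,F,h$.

There are at most $(p+1)^{5\delta h}$ initial sets $F$. Iterating $k_0$ times gives
$$\psi(|\mathcal L_0(S,h)|)\le\Big(\frac1{8\sqrt\varrho}+o(1)\Big)\Lambda\sqrt h. \tag{5.6}$$

*Step 2: the remaining lists.* The *$G$-graph* joins $i$ and $j$ when $|G^{ij}|\ge\kappa$. Put
$$\mathcal N(V)=V\cup\{j:\|G^{jV}\|_2\ge\kappa\}.$$
By Lemma 5.2, the graph has degree at most $c$, and the $k_0$-fold iterate satisfies $|\mathcal N^{k_0}(S)|\le cs$.

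Let $\mathcal L(Y,m)$ list all unions of $m$ connected sets, each of size at most $k_0$ and each meeting $Y$. It has at most $(c|Y|)^m$ members, so
$$\psi(|\mathcal L(Y,m)|)\le\sqrt m\,(\psi(|Y|)+c).$$
For $g$ in the grid $\{(1+\xi)^k:k\ge0\}\cap[1,2\sqrt\varrho]$, define $Y(g)=\{j:u_j\le g\}$ and
$$Y_S(g)=\{j\in\mathcal N^{k_0}(S):\ w_j(S\cup P)\le g\text{ for some }P\ni j\text{ with }|P|\le k_0\}.$$
The catalogue $\mathfrak C(S,h)$ consists of $\mathcal L_0(S,h)$ and the lists $\mathcal L(Y,m)$, where $m\le h$ and $Y$ is one of $Y(g)$, $S\cap Y(g)$, $Y_S(g)$.

We claim that
$$|Y_S(g)|\le c\,\big(N_2((1+\xi)g)\vee1\big). \tag{5.7}$$
If $\zeta s<k_0$, this follows from $|Y_S(g)|\le cs$. Otherwise choose $Y'\subset Y_S(g)$ of size $\min\{|Y_S(g)|,\lfloor\zeta s/k_0\rfloor\}\ge|Y_S(g)|/c$. Add the corresponding sets $P$ to $S$, obtaining a set $V_1$ of size at most $(1+\zeta)s$.

Delete a uniformly chosen subset $Z\subset V_1\setminus Y'$ of size $(|V_1|-s)_+$. Each index is deleted with probability at most $2\zeta$. For $j\in Y'$, the minimiser $z$ defining $w_j(V_1)\le g$ satisfies
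$$\mathbb E\|z_Z\|_G^2\le2\zeta\varrho g^2=\xi^2g^2/2 .$$
So $w_j(V_1\setminus Z)\le(1+\xi)g$ with probability at least $1/2$. For some $Z$ this holds for half of $Y'$, which proves (5.7).

*Step 3: large or interacting components.* Join $i,j\in D$ when $|H^{ij}|\ge t$. Call a component $P$ of this graph *isolated* if
$$|P|\le k_0\qquad\text{and}\qquad\|H^{P,D\setminus P}\|_F\le\kappa .$$
Suppose that at least $h/2$ indices lie in components that are not isolated, and let $j$ be one of them. Let $F$ contain each index of $D$ independently with probability $\delta$. We show that $\mathbb P(j\in\overline F)\ge0.9$.

If the component $P$ of $j$ has more than $k_0$ elements, then at least $k_0$ indices lie within distance $k_0$ of $j$. The set $F$ misses all of them with probability at most $e^{-3}$.

Otherwise some $i\in P$ has $\sigma^2:=\|H^{i,D\setminus P}\|_2^2>\kappa^2/k_0=40t^2/\delta$, and all entries of this row are smaller than $t$ in modulus. The variable $\|H^{i,F\setminus P}\|_2^2$ has mean $\delta\sigma^2$ and variance at most $\delta\sigma^2t^2$. By Chebyshev's inequality it exceeds $t^2$ with probability at least $0.9$. In that case $i\in F^+$ and $j\in\overline F$.

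It follows that $\mathbb E[\,|\overline F|-|F|/(5\delta)\,]\ge h/4$. Some $F$ therefore has $|F|\le5\delta h$ and $|\overline F|\ge h/4$. The set $A=\overline F$ lies in both $\mathcal L_0(S,h)$ and $\mathcal L_0(S',h)$. For $x=\operatorname{sign}(v_A)$,
$$\langle x,v\rangle/\|x\|_H\ge b\sqrt{|A|}\ge\Lambda\sqrt h/(2\sqrt\varrho).$$
Together with (5.6), this gives (5.5).

*Step 4: one isolated component.* In the remaining case there are at least $h/(2k_0)$ isolated components. Let $P$ be one of them, and put $R=S\cap S'$ and $P^c=D\setminus P$. The Schur complement formula gives
$$H^{PP}=H_{R\cup P}^{PP}+H^{PP^c}(H^{P^cP^c})^{-1}H^{P^cP}\preceq(1+\varrho^2\kappa^2)H_{R\cup P}^{PP}.$$
Let $P'$ be a component of the $G$-graph restricted to $P$, and pick $j\in P'$. We construct a grid point $g$ and a vector $x_P\in\mathbb R^{P'}$ with
$$\|x_P\|_H=1,\qquad\langle x_P,v\rangle\ge bg/(1+\xi)^2 .$$
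At least one of three cases occurs.

(i) *$P'$ meets both $\mathcal N(S)$ and $\mathcal N(S')$.* Then $j\in\mathcal N^{k_0}(S)\cap\mathcal N^{k_0}(S')$. Round $w_j(R\cup P)$ up to a grid point $g$. Since $w_j(V)$ decreases as $V$ grows, $j\in Y_S(g)\cap Y_{S'}(g)$. Take $x_P=\operatorname{sign}(v^j)e_j/\sqrt{H^{jj}}$.

(ii) *$P'$ misses $\mathcal N(S')$.* Then $P'\subset S$ and $\|G^{P',(R\cup P)\setminus P'}\|_F^2\le2k_0^2\kappa^2$. A second Schur complement gives
$$(H_{R\cup P}^{P'P'})^{-1}\succeq(1-2k_0^2\kappa^2)G^{P'P'},\qquad\text{so}\qquad H^{P'P'}\preceq(1+\xi)^2(G^{P'P'})^{-1}.$$
Let $x_P$ be the normalisation of $G^{P'P'}v_{P'}$. The vector $v_{P'}/b$ is admissible in the definition of $u_j$, so
$$\langle x_P,v\rangle\ge\|v_{P'}\|_G/(1+\xi)\ge bu_j/(1+\xi).$$
Round $u_j$ up to a grid point $g$. Then $j\in S\cap Y(g)$.

(iii) *$P'$ misses $\mathcal N(S)$.* This is case (ii) with $S$ and $S'$ exchanged.

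*Step 5: combining the components.* Some $n\ge h/c$ isolated components share the same case and the same $g$. Their vectors have disjoint supports, so $\|\sum_Px_P\|_H^2\le\sum_P\|x_P\|_2^2\le\varrho n$. Let $x$ be the sum over $m=\lceil\zeta n\rceil$ of them, chosen uniformly. Then
$$\mathbb E\|x\|_H^2\le m+\frac{m(m-1)}{n(n-1)}\varrho n\le m(1+2\zeta\varrho)\le m(1+\xi)^2,$$
where the middle term is absent if $n=1$. For some choice, therefore,
$$\langle x,v\rangle/\|x\|_H\ge\sqrt m\,bg/(1+\xi)^3=\sqrt m\,(1+\xi)^2ga^* .$$

Let $A$ be the union of the chosen sets $P'$. In case (i), take the lists $\mathcal L(Y_S(g),m)$ and $\mathcal L(Y_{S'}(g),m)$. In case (ii), take $\mathcal L(S\cap Y(g),m)$ and $\mathcal L(Y(g),m)$, and proceed symmetrically in case (iii). Both lists contain $A$. By (2.1) and (5.7),
$$\psi(|\mathcal L|)+\psi(|\mathcal L'|)\le\sqrt m\,\big((1+\xi)ga^*+c\big).$$
The gap between the last two displays is at least $\sqrt m(\xi a^*-c)$. Since $m\ge h/c$ and $a^*\ge\Lambda/\sqrt\varrho\to\infty$, inequality (5.5) holds for a small enough $c_*$. ∎

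### 5.3 Probability of the key event

**Proposition 5.5.** *Under the assumptions of Lemma 5.1, with probability tending to one,*
$$\sqrt T(\beta_{U,h}-\theta_0)_D\in\mathcal T(\mathcal S,S')\qquad\text{for all }S'\ne\mathcal S\text{ with }|S'|\le s .$$

*Proof.* Put $Z=\sqrt T\epsilon_{J_0}$. For unit $x\in\mathbb R^U$ we have $\|x\|_{H_U}\ge\varrho^{-1/2}$. By Lemma 5.1 it therefore suffices to prove (2.2), with $c_*/2$ in place of $c_*$, for $e=(H_UZ)_D$.

We condition on $\mathcal F_{\gamma T}$, which fixes the catalogues, and work on the event (5.3). There the bracket of $\langle z,Z\rangle$ is at most $(1+o(1))\|z\|_G^2$ for every $2s$-sparse $z$.

Fix $\eta\in(0,1)$. For every $A$ with $|A|\le h$, choose an $\eta$-net of the unit sphere of $\mathbb R^A$ with at most $(3/\eta)^h$ points. For each net point $x'$, apply Lemma 5.3 with $V_0=\mathcal S\cup A$. A list $\mathcal L$ produces in this way at most $|\mathcal L|e^{c'_\eta h}$ vectors $z=H_Vx'$. By (5.2), all of them satisfy
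$$|\langle z,Z\rangle|\le(1+o(1))\|z\|_G\big(\psi(|\mathcal L|)+\eta\Lambda\sqrt h\big),$$
for all $h$ and $\mathcal L$, except with probability at most $\sum_hch\,e^{c'_\eta h}p^{-\eta^2h}\to0$.

For given $h$ there are at most $p^h(6/\eta)^h$ triples $(S',A,x')$, and each determines a vector $z$ with $\|H_Ux'-z\|_2\le\eta$. A second union bound shows that, with probability tending to one, all triples satisfy
$$|\langle H_Ux'-z,Z\rangle|\le c\eta\Lambda\sqrt h,\qquad\|(H_UZ)_D\|_2\le c\Lambda\sqrt h .$$

Let $x\in\mathbb R^A$ be a unit vector with nearest net point $x'$. Then
$$\langle x,H_UZ\rangle=\langle z,Z\rangle+\langle H_Ux'-z,Z\rangle+\langle x-x',H_UZ\rangle,$$
and $\|z\|_G\le\|x\|_{H_U}+2\eta\sqrt\varrho$. Since $\psi(|\mathcal L|)\le c\Lambda\sqrt h$, we obtain
$$|\langle x,H_UZ\rangle|\le\|x\|_{H_U}\big(\psi(|\mathcal L|)+c\eta\Lambda\sqrt h\big),$$
with $c$ independent of $\eta$. It remains to take $\eta\le c_*/(2c)$. ∎

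### 5.4 Tools for the lower bound

The scores of a diffusion are neither independent nor Gaussian. The following lemma bounds their maximum from below using only the terminal brackets.

**Lemma 5.6.** *Let $B,B'$ be disjoint non-empty sets of size at most $p$. Let $M^i$, $i\in B\cup B'$, be continuous local martingales started at zero, with*
$$\max_{i,j}|\langle M^i,M^j\rangle_T-\mathbf 1_{\{i=j\}}|=o_{\mathbb P}(1).$$
*Let $\mathcal P\subset B\times B'$ be $\mathcal F_0$-measurable, with $\mathbb P(|\mathcal P|\ge|B||B'|/2)\to1$. Then*
$$\max_{(i,j)\in\mathcal P}(M_T^i+M_T^j)\ge\psi(|B|)+\psi(|B'|)-o_{\mathbb P}(\Lambda).$$

*Proof.* Suppose not. Along a subsequence there are $\eta,\pi_*>0$, numbers $\delta'\to0$, and events $\Xi$ of probability at least $\pi_*$ on which:

- the brackets are within $\delta'$ of $\mathbf 1_{\{i=j\}}$;
- $|\mathcal P|\ge|B||B'|/2$;
- the maximum is at most $\psi(|B|)+\psi(|B'|)-3\eta\Lambda$.

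Let $\mathbb Q=\mathbb P(\cdot\mid\Xi)$ and $\pi_t=\mathbb P(\Xi\mid\mathcal F_t)$. The martingale $\pi$ is continuous and $\mathbb Q$-almost surely positive. Put $R=\int d\pi/\pi$ under $\mathbb Q$. By Girsanov's theorem for absolutely continuous measures [10, Theorem III.3.11], the processes
$$\widetilde M^i=M^i-\langle M^i,R\rangle,\qquad\widetilde R=R-\langle R\rangle$$
are $\mathbb Q$-local martingales with unchanged brackets.

Since $\pi_T=1$ under $\mathbb Q$, Itô's formula gives $\widetilde R_T=-\log\pi_0-\langle R\rangle_T/2$. The supermartingale $\exp(-\widetilde R/2-\langle R\rangle/8)$ thus ends at $\pi_0^{1/2}e^{\langle R\rangle_T/8}$. Consequently
$$\mathbb E_{\mathbb Q}e^{\langle R\rangle_T/8}\le\mathbb E_{\mathbb Q}\pi_0^{-1/2}\le\pi_*^{-1/2}.$$
The Kunita–Watanabe inequality gives $|\langle M^i,R\rangle_T|^2\le2\langle R\rangle_T$, and hence
$$\mathbb Q\big(\max_i|M_T^i-\widetilde M_T^i|>\eta\Lambda\big)\le\pi_*^{-1/2}p^{-\eta^2/8}.$$

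We now use the second moment method under $\mathbb Q$. Put $x_i=\psi(|B|)$ for $i\in B$ and $x_i=\psi(|B'|)$ for $i\in B'$. Let $r=3+2\delta'\Lambda$ and
$$Z_i=\exp\big(x_i\widetilde M_T^i-x_i^2\langle M^i\rangle_T/2\big),\qquad Y_i=Z_i\mathbf 1\{|\widetilde M_T^i-x_i|\le r\}.$$
Up to a factor $p^{\pm o(1)}$, a product of at most four distinct $Z_i$ equals the stochastic exponential of $\sum x_i\widetilde M^i$. That exponential has conditional mean one given $\mathcal F_0$, because the brackets are bounded.

Under the tilt associated with a pair $(i,j)$, the variable $\widetilde M_T^i-x_i$ is within $2\delta'\Lambda$ of a martingale with bracket at most $2$, and likewise for $j$. By Chebyshev's inequality, both indicators equal one with tilted conditional probability at least $5/9$. So $\mathbb E_{\mathbb Q}[Y_iY_j\mid\mathcal F_0]\ge p^{-o(1)}$.

For repeated indices we use $Y_i\le e^{x_i^2/2}p^{o(1)}$, where $e^{x_i^2/2}$ is $|B|$ or $|B'|$. The sum $Y=\sum_{\mathcal P}Y_iY_j$ then satisfies
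$$\mathbb E_{\mathbb Q}Y\ge|B||B'|p^{-o(1)},\qquad\mathbb E_{\mathbb Q}Y^2\le|B|^2|B'|^2p^{o(1)}.$$
Thus $\mathbb Q(Y>0)\ge p^{-o(1)}$, which eventually exceeds $\pi_*^{-1/2}p^{-\eta^2/8}$. With positive $\mathbb Q$-probability, some pair in $\mathcal P$ therefore has
$$M_T^i+M_T^j\ge\psi(|B|)+\psi(|B'|)-2r-2\eta\Lambda .$$
Since $r=o(\Lambda)$, this contradicts the definition of $\Xi$. ∎

**Lemma 5.7.** *Assume $(\mathcal E)$ with $\tau=2$. Put $a^*=a^*(C_\infty)$ and let $0<a\le a^*/\sqrt T$. There are integers $1\le m<N\le p$, a number $\bar g\asymp1$, $s$-sparse vectors $v_1,\dots,v_N$ and a vector $\bar\theta$ such that, uniformly in $i,j$,*
$$v_i^\star C_\infty v_j=\bar g^2\mathbf 1_{\{i=j\}}+o(1),\qquad\psi(m)+\psi(N-m)\ge\bar ga^*-o(\Lambda). \tag{5.8}$$
*For every $m$-subset $B$, the vector $\theta_B=\bar\theta+a\sum_{j\in B}v_j$ lies in $\mathbb B$, and its support determines $B$. A fraction $1-o(1)$ of these vectors satisfy $\theta_B^{\min}\ge a$.*

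*Proof.* The matrix $G=C_\infty$ is regular. The maximum in (2.1) is attained at some $g\in[1,\sqrt\varrho]$. Since $a^*\ge\Lambda/\sqrt\varrho$, the count that attains it is at least a fixed positive power of $p$.

*Case 1: the first term is maximal.* For each $j$ with $u_j\le g$, let $z_j$ be a minimiser defining $u_j$. Then
$$\|z_j\|_0\le\|z_j\|_1\le\|z_j\|_2^2\le\varrho .$$
Join $i$ and $l$ when $|G^{il}|\ge\kappa_T$, where $\kappa_T\to0$ so slowly that Lemma 5.2 bounds the degrees by $\log p$.

The support of $z_j$ is connected in this graph. Otherwise, discarding the components that do not contain $j$ would decrease $\|z_j\|_G^2$ by at least $1-2\kappa_T\varrho^2>0$. A greedy choice gives $N=N_1(g)p^{-o(1)}$ of these indices at mutual distance greater than $2\varrho+1$. Their minimisers have disjoint supports and $G$-inner products $o(1)$.

Put $v_j=(g/u_j)z_j$, $\bar g=g$, $\bar\theta=0$ and $m=1\vee\lfloor\min\{s/\varrho,N/2\}\rfloor$. Every $\theta_B$ is then $s$-sparse, with $\theta_B^{\min}\ge a$ and $\|\theta_B\|_2^2\le\varrho a^2s$. Also $m=(N_1(g)\wedge s)p^{-o(1)}$, which gives (5.8).

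*Case 2: the second term is maximal.* Let $V$ attain $N_2=N_2(g)$. For the $N_2$ indices with $w_j(V)\le g$, put $z_j=H_Ve_j/H_V^{jj}$, so that $\|z_j\|_2^2\le\varrho$.

Retain each such index independently with probability $1/\log p$. Given that $j$ is retained, Markov's inequality shows that, with probability at least $1/2$, the squared norm of $z_j$ on the other retained indices is at most $2\varrho/\log p$. Hence there is a set $A$ of even size $N\sim N_2/(2\log p)$ with
$$\max_{j\in A}\|(z_j)_{A\setminus\{j\}}\|_2\to0 .$$
For distinct $i,j\in A$ we then have $z_i^\star Gz_j=z_j^i/H_V^{ii}=o(1)$.

Set the coordinates of $z_j$ in $A\setminus\{j\}$ to zero. Multiply the result by a bounded factor of at least one, to obtain vectors $v_j$ of common $G$-norm $\bar g=g+o(1)$. With $m=N/2$, this gives (5.8).

Put $r_i^2=\sum_{j\in A}(v_j^i)^2$. Let $\bar\theta$ vanish outside $V\setminus A$, and choose it on $V\setminus A$ so that
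$$\theta_B^i=a\Big(1+\Lambda r_i+\sum_{j\in A}\big(\mathbf 1_{\{j\in B\}}-\tfrac12\big)v_j^i\Big).$$
Then $\theta_B\in\mathbb R^V$ and $B=A\cap\operatorname{supp}\theta_B$. Since $\|H_V\|_{\rm op}\le1$, we have $\|\theta_B\|_2^2\le c'a^2(s+\Lambda^2N)$, where $c'$ depends only on $\varrho$. As $\Lambda^2N\le2s$, it follows that $\theta_B\in\mathbb B$.

Finally, a uniform $m$-subset is a sequence of fair coin tosses conditioned on an event of probability at least $1/(N+1)$. By Hoeffding's inequality, the sum in the last display falls below $-\Lambda r_i$ for some $i$ with probability at most $s(N+1)e^{-2\Lambda^2}\to0$. Outside this event, $\theta_B^{\min}\ge a$. ∎
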